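# Noise Separation Is Equivalent to Candidate Label Reconstruction in Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning (NPLL), each instance carries a candidate label set that may miss its true label. Many methods first separate these noisy samples from the normal ones and only then infer labels. We ask whether the first task is really easier than the second, and answer this for the label-flipping model with ambiguity level $\eta$. First, the optimal separation error equals the optimal cost of candidate label reconstruction up to a factor $e/(e-1)$, which cannot be improved. Second, we find the exact trade-off between separation and classification errors. Separation can be more accurate by a factor of order $1/\eta$, and by no more. Third, for every hypothesis class we determine the minimax number of wrongly separated samples up to logarithmic factors. It is governed by a new dimension, whose defining structure generalizes both the stars of active learning and the pseudo-cubes of multiclass learning.

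## 1 Introduction

Partial label learning trains a classifier from instances annotated with a candidate label set (CLS) (Cour et al., 2011). In its noisy version (Lv et al., 2024), the CLS of a **normal sample** contains the true label and the CLS of a **noisy sample** does not. Several successful methods begin by telling the two apart (Shi et al., 2023; Wang et al., 2024). Peng et al. (2025) make this the first of two modules. Their second module reconstructs a shorter CLS by minimizing its size minus $\beta$ times its pseudo-label mass.

This design treats separation as the more accessible task. That is plausible, since separation asks for one bit per sample and not for one of $C$ labels. However, the detection guarantees we know of go in one direction only: accurate predictions or well-clustered features lead to accurate detection (Zheng et al., 2020; Northcutt et al., 2021; Zhu et al., 2022). They leave open **how much a separator must already know about the labels**.

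We show that it must know a short list containing the true label, and that such a list is enough. The measure of the list's quality turns out to be the reconstruction objective of Peng et al., with $\beta$ determined by the annotation process. Our contributions are as follows:

- We prove that separation and reconstruction are equivalent up to the sharp factor $e/(e-1)$. Both reductions are efficient and use their input as a black box.
- We find the least separation error compatible with any given top-$\ell$ classification error.
- We introduce the constellation dimension and prove that it characterizes minimax separation for every hypothesis class, up to logarithmic factors at a fixed noise level.

## 2 Problem Setup

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$. Given the true label $y$, the CLS $Y$ contains $y$ with probability $1-\gamma$ and each other label with probability $\eta$, all independently. Empty sets are allowed. We assume $0<\eta,\gamma\le1/2$, which covers the ambiguity and noise levels in the synthetic experiments of Peng et al. Write

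$$
u=1-\eta,\qquad \Delta=1-\gamma-\eta,\qquad \beta=1+\frac{(1-\gamma)(1-\eta)}{\gamma\eta}\ \ge\ \frac1\eta .
$$

Let $W$ denote everything available about a sample apart from its own CLS. It may include the instance, the rest of the training set and a pretrained model. We assume only that $W$ and $Y$ are independent given $y$. For a distribution $p$ on $\mathcal Y$, let $p(L)=\sum_{c\in L}p_c$. Logarithms are natural.

**Separation.** A separator outputs $v(W,Y)\in\{0,1\}$, where $1$ means normal. Its error is $\Pr[v\ne\mathbb I(y\in Y)]$. Let $S^*$ be the smallest possible error.

**Reconstruction.** A reconstruction rule sees $W$ and outputs either a nonempty shortlist $L\subseteq\mathcal Y$ or the symbol $\bot$, meaning uncertain. Its cost is

$$
\operatorname{cost}(L,y)=\gamma\eta\big(|L|-1+\beta\,\mathbb I(y\notin L)\big),\qquad \operatorname{cost}(\bot,y)=\gamma. \tag{1}
$$

Let $J^*$ be the smallest expected cost. If $p$ is the law of $y$ given $W$, the best shortlist minimizes $|L|-\beta p(L)$. This is the objective in Eq. (6) of Peng et al., with $p$ as the pseudo-label and without the constraints supplied by their separation module.

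## 3 Theoretical Analysis

### 3.1 Separation and Reconstruction

**Theorem 1.** *For every $C$ and every joint distribution of $(W,y)$,*

$$
\Big(1-\frac1e\Big)J^*\le S^*\le J^*.
$$

*For each fixed $\gamma$, neither constant can be improved uniformly in $\eta$ and $C$.*

The proof is in Appendix A.1. The comparison is multiplicative, so it remains informative when the errors are tiny. **Whatever the features and the sample size, the two modules solve the same statistical problem up to a factor of $1.59$.**

### 3.2 Separation and Classification

For $1\le\ell<C$, let $R_\ell^*$ be the smallest top-$\ell$ error of a predictor based on $W$. Define

$$
s_k=\gamma-\frac{\gamma}{u}\,\mathbb E\Big(1-\frac{\beta}{k}\operatorname{Bin}(k,\eta)\Big)_+ .
$$

Let $\Psi_\ell$ be the lower convex envelope of the points $\big((1-\ell/k)_+,\,s_k\big)$ for $k=1,\dots,C$.

**Theorem 2.** *For every joint distribution of $(W,y)$,*

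$$
\Psi_\ell(R_\ell^*)\le S^*\le\min\{\gamma,\ \gamma\eta\beta R_1^*\}.
$$

*The lower bound is attained at every feasible value of $R_\ell^*$. The upper bound is approached at every value of $R_1^*$ as $C\to\infty$. In particular, for $\eta\le0.3$,*

$$
2\gamma\eta\,R_1^*\le S^*\le\big(\gamma\eta+(1-\gamma)(1-\eta)\big)R_1^*, \tag{2}
$$

*and both coefficients are optimal among those independent of $C$.*

The proof is in Appendix A.2. **Accurate separation forces accurate classification, but a factor of order $1/\eta$ can be lost.** We next determine which learning problems exhibit this gap.

### 3.3 Minimax Separation

Let $\mathcal H$ be a nonempty class of maps from an input space to $\mathcal Y$. The true labels are $y_i=h(x_i)$ for an unknown $h\in\mathcal H$, and the candidate sets are drawn independently. A separator may be randomized, sees the whole dataset, and outputs one verdict $v_i$ per sample. Define

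$$
\operatorname{Sep}_n(\mathcal H)=\sup_{n'\le n}\ \sup_{x_1,\dots,x_{n'}}\ \inf_v\ \sup_{h\in\mathcal H}\ \mathbb E\sum_{i=1}^{n'}\mathbb I\big(v_i\ne\mathbb I(y_i\in Y_i)\big).
$$

A *pattern* is the restriction of a member of $\mathcal H$ to a given sequence of points. Two patterns are *neighbors in direction $i$* if they differ at the $i$-th point and nowhere else.

**Definition 1.** An *$(m,r)$-constellation* is a nonempty bipartite graph between two sets of patterns on the same points, called centers and tips. A pattern may appear on both sides. We require that:

1. every edge joins two neighbors, and the edges at any one tip have distinct directions;
2. every center has degree at least $m$, and every tip has degree at least $r$.

The *constellation dimension* $D=D_{\eta,n}(\mathcal H)$ is the largest value of $\min\{\eta m,r\}$ over constellations on at most $n$ points. It is zero if there are none.

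**Theorem 3.** *There is a universal constant $K$ such that, whenever $\Delta>0$, every class $\mathcal H$ and every $n$ satisfy*

$$
\frac{\gamma}{5}\,D\ \le\ \operatorname{Sep}_n(\mathcal H)\ \le\ \frac{K}{\Delta^2}\,D\,\log^3\frac{nC}{\eta}.
$$

The proof is in Appendix A.3. Constellations include two familiar structures, both taken here on at most $n$ points.

A pattern together with $m$ of its neighbors is an $(m,1)$-constellation. Let $\mathfrak s$ be the largest such $m$. For $C=2$ this is the star number of Hanneke & Yang (2015).

A pseudo-cube on $d$ points is a nonempty set of patterns, each having a neighbor within the set in every direction. The largest such $d$ is the DS dimension (Daniely & Shalev-Shwartz, 2014). A pseudo-cube gives a $(d,d)$-constellation: use it on both sides, and join each maximal group of neighbors in one direction cyclically. Hence

$$
\max\big\{\eta d,\ \min\{1,\eta\mathfrak s\}\big\}\le D\le\eta\mathfrak s. \tag{3}
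$$

By comparison, recovering the training labels costs at least $\gamma d/2$ expected mistakes in the worst case, however small $\eta$ is. To see this, draw the pattern uniformly from a pseudo-cube and reveal all labels but one. That label is uniform on at least two values, and the CLS distributions of any two values overlap in mass at least $\gamma$.

**When $\eta\mathfrak s\le1$, we have $D=\eta\mathfrak s$, so separation is governed by the star number.**

## 4 Proposed Reductions

### 4.1 From a Shortlist to a Separator

Given a shortlist $L$, declare the sample normal exactly when $L\cap Y\ne\varnothing$. Given $\bot$, declare it normal. We call this the *intersection test*.

If $y\in L$, an error requires that $y\notin Y$ and that another label of $L$ lies in $Y$. This has probability at most $\gamma\eta(|L|-1)$. If $y\notin L$, the error probability is

$$
(1-\gamma)u^{|L|}+\gamma\big(1-u^{|L|}\big)\le(1-\gamma)u+\gamma\eta|L|=\gamma\eta(|L|-1+\beta).
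$$

For $\bot$ it is $\gamma$. In every case the error is at most the cost (1).

**Remark.** The test also supplies a new CLS, namely $L\cap Y$ for a normal verdict and $L$ for a noisy one. These lie inside $Y$ and outside $Y$, respectively. The constraints that Peng et al. impose after separation therefore hold automatically.

### 4.2 From a Separator to a Shortlist

Fix $W$, and let $\operatorname{err}_v(c)$ be the error of $v(W,\cdot)$ when the true label is $c$. All $C$ of these numbers can be estimated by showing the separator random candidate sets. No true label is needed.

---

**Algorithm 1** Shortlist Extraction

**Input:** separator $v$, side information $W$, tolerance $\zeta\in(0,1)$, number of calls $N$.

1. Draw $N$ sets $Z$, each containing every label independently with probability $\eta$. Evaluate $v(W,Z)$ on each.
2. For each $c$, let $\widehat{\operatorname{err}}(c)$ be the average, clipped at $1$, of
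$$
\tfrac{1-\gamma}{\eta}\,\mathbb I(c\in Z)\big(1-v(W,Z)\big)+\tfrac{\gamma}{u}\,\mathbb I(c\notin Z)\,v(W,Z).
$$
3. By linear programming, find $0\le\pi_c\le\lambda\le1$ with $\sum_c\pi_c\ge\lambda$ such that, for all $c$,
$$
\gamma(1-\lambda)+\gamma\eta\Big(\sum_j\pi_j-\lambda+\beta(\lambda-\pi_c)\Big)\le\tfrac{e}{e-1}\big(\widehat{\operatorname{err}}(c)+\zeta\big). \tag{4}
$$
If there is no solution, return $\bot$.
4. With probability $1-\lambda$, return $\bot$. Otherwise lay arcs of lengths $\pi_c/\lambda$ end to end around a circle of circumference one. Return the labels whose arcs cover a uniformly random point.

---

**Corollary 1.** *With $N=O\big(\eta^{-1}\zeta^{-2}\log(2C/\zeta)\big)$ calls to any separator, the output $L$ of Algorithm 1 satisfies*

$$
\mathbb E\operatorname{cost}(L,c)\le\frac{e}{e-1}\big(\operatorname{err}_v(c)+4\zeta\big)\qquad\text{for every label }c.
$$

The proof is in Appendix A.4. The separator need not be calibrated, monotone or close to optimal. If it was trained on the sample's own CLS, one call means rerunning it with that CLS replaced.

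## 5 Examples

**High separation accuracy can coexist with poor classification.** Take the CIFAR100 setting $\eta=0.05$, $\gamma=0.3$ of Peng et al. Then (2) reads $0.03R_1^*\le S^*\le0.68R_1^*$. Features that narrow each label to two equally likely classes permit $98.5\%$ separation accuracy but only $50\%$ classification accuracy.

**Ordinal labels realize the full gap.** Let $\mathcal H$ consist of the nondecreasing maps $\mathbb R\to\mathcal Y$, and let $n\ge C$. Put $y_0=1$ and $y_{n'+1}=C$. A pattern $y_1\le\dots\le y_{n'}$ has at most $\sum_i(y_{i+1}-y_{i-1})\le2(C-1)$ neighbors. The product $\{1,2\}\times\{2,3\}\times\dots\times\{C-1,C\}$ is a pseudo-cube. By (3),

$$
\eta(C-1)\le D\le2\eta(C-1).
$$

For fixed $\gamma<1/2$, separation therefore costs $\widetilde\Theta(\eta C)$ mistakes, whereas label recovery costs $\Omega(C)$.

**Rare exceptions prevent any gain from small $\eta$.** On an infinite input space, let $\mathcal H$ contain all maps that differ from a fixed map on at most $d$ points. Take the patterns with $d-1$ exceptions as centers and those with $d$ exceptions as tips. They form an $(n-d+1,d)$-constellation. Thus $D\ge d$ once $n\ge d+d/\eta$, and separation costs at least $\gamma d/5$ mistakes at every ambiguity level.

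## 6 Related Work

### 6.1 Partial Labels and Noise Detection

Liu & Dietterich (2014) give learnability conditions for partial labels, and Lv et al. (2024) study losses that are robust to noisy candidate sets. Peng et al. (2025) bound the excess risk in terms of the noise rate and the CLS size. These results concern the final classifier.

For single noisy labels, Zheng et al. (2020), Northcutt et al. (2021) and Zhu et al. (2022) guarantee detection or correction under assumptions on the predicted probabilities or the features. We know of no earlier sharp converse for NPLL separation, and of no minimax characterization covering all classes. Recovering a hidden value from a predictor of a random bit about it goes back to Goldreich & Levin (1989), and Algorithm 1 is in that spirit.

### 6.2 Set-Valued Prediction and Combinatorial Dimensions

Thresholding the posterior is the classical way to trade list size against coverage (Sadinle et al., 2019). The DS dimension and its list version govern learning from clean labels (Brukhim et al., 2022; Charikar & Pabbaraju, 2023; Pabbaraju, 2026). The star number controls the region on which consistent binary hypotheses disagree (Hanneke, 2016). Like these quantities, constellations are defined through the one-inclusion graph of Haussler et al. (1994). Their unequal degrees reflect the different prices of a missed label and a superfluous one.

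Our proofs borrow several tools. The first case of Lemma 2 is the usual $1-1/e$ correlation-gap estimate (see Agrawal et al., 2012), and its last case uses the mean–variance bound of Scarf (1958). Theorem 2 follows the approach of Feder & Merhav (1994) to entropy and error probability. Lemma 4 randomizes the level-set rounding of Charikar (2000). The entropy argument for Theorem 3 is in the spirit of filter stability proofs (Clark et al., 1999).

## 7 Conclusion

Under the flipping model, separating noisy samples amounts to producing a short list that contains the true label, up to the sharp factor $e/(e-1)$. This can be easier than classification by a factor of order $1/\eta$. The constellation dimension determines how many separation mistakes a given class forces, up to logarithmic factors.

## References

- S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
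- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.
- J. Clark, D. Ocone, C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 1999.
- T. Cour, B. Sapp, B. Taskar. Learning from partial labels. *JMLR*, 2011.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- M. Feder, N. Merhav. Relations between entropy and error probability. *IEEE Trans. Inf. Theory*, 1994.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
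- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- L. Liu, T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.
- J. Lv et al. On the robustness of average losses for partial-label learning. *TPAMI*, 2024.
- C. Northcutt, L. Jiang, I. Chuang. Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 2021.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- X. Peng, Y. Jia, F. Yang, R. Wang, M.-L. Zhang. Noise separation guided candidate label reconstruction for noisy partial label learning. *ICLR*, 2025.
- M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
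- Y. Shi, N. Xu, H. Yuan, X. Geng. Unreliable partial label learning with recursive separation. *IJCAI*, 2023.
- H. Wang et al. PiCO+: Contrastive label disambiguation for robust partial label learning. *TPAMI*, 2024.
- S. Zheng et al. Error-bounded correction of noisy labels. *ICML*, 2020.
- Z. Zhu, Z. Dong, Y. Liu. Detecting corrupted labels without training a model to predict. *ICML*, 2022.

## A Appendix

Let $S(p)$ and $J(p)$ be the optimal separation error and reconstruction cost when $y\sim p$ and there is no side information. Then $S^*=\mathbb E S(p)$ and $J^*=\mathbb E J(p)$, where $p$ is the law of $y$ given $W$. The function $S$ is concave, being a minimum of linear functions. Put $c_0=1-1/e$.

### A.1 Proof of Theorem 1

We need two lemmas. For $x_1\ge\dots\ge x_C\ge0$ and independent $\xi_j\sim\operatorname{Bernoulli}(\eta)$, define

$$
B(x)=\frac1u\,\mathbb E\Big(1-\sum_jx_j\xi_j\Big)_+,\qquad \Sigma(x)=\eta\sum_{j\ge2}\min\{1,x_j\}.
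$$

**Lemma 1.** *If $p_1\ge\dots\ge p_C$, then $S(p)=\gamma\big(1-B(\beta p)\big)$ and $J(p)=\gamma\min\{1,\Sigma(\beta p)\}$.*

*Proof.* Let $Z=\{j:\xi_j=1\}$. Relative to the law of $Z$, the law of $Y$ given $y$ has density $(1-\gamma)/\eta$ on sets containing $y$ and $\gamma/u$ on the others. Choosing the better verdict for each set gives

$$
S(p)=\mathbb E\min\Big\{\frac{1-\gamma}{\eta}p(Z),\ \frac{\gamma}{u}\big(1-p(Z)\big)\Big\}=\gamma-\frac{\gamma}{u}\,\mathbb E\big(1-\beta p(Z)\big)_+ .
$$

Some optimal shortlist contains label $1$. Every other label $j$ then costs $\gamma\eta$ if included and $\gamma\eta\beta p_j$ if excluded. Comparing the resulting cost with that of $\bot$ gives $J(p)$. ∎

**Lemma 2.** *If $\eta\sum_jx_j\ge1$, then $B(x)\le1-c_0\min\{1,\Sigma(x)\}$.*

*Proof.* Suppose first that $x_1\ge1$. Since $(1-\sum_jx_j\xi_j)_+\le\prod_j(1-\min\{1,x_j\}\xi_j)$, independence gives

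$$
B(x)\le\prod_{j\ge2}\big(1-\eta\min\{1,x_j\}\big)\le e^{-\Sigma(x)}\le1-c_0\min\{1,\Sigma(x)\}.
$$

Now let $x_1<1$, so that $\Sigma(x)$ equals $T(x):=\eta\sum_{j\ge2}x_j$. If $T(x)>1$, replace $x$ by $x/T(x)$. This preserves the hypothesis and the right-hand side, and does not decrease $B$. It is therefore enough to prove $B+c_0T\le1$ on the polytope

$$
1\ge x_1\ge\dots\ge x_C\ge0,\qquad \eta\sum_jx_j\ge1,\qquad T(x)\le1.
$$

The function $B+c_0T$ is convex, so we check the vertices. Those with $x_1=1$ were treated above. The last two constraints cannot both be tight, since that would force $x_1=0$ and hence $x=0$. At any remaining vertex, one of them is therefore tight, along with $C-1$ of the $C$ constraints $x_1\ge x_2\ge\dots\ge x_C\ge0$.

Thus $x$ has $k+1$ entries equal to some $a\in(0,1)$, and the rest are zero. Put $w=\eta a$ and $X=a\operatorname{Bin}(k+1,\eta)$, and write $\mathbb EX=1+\delta$. We must show $B\le\tau:=1-c_0kw$ for two types of vertex:

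- Type I: $w=1/(k+1)$, $\delta=0$ and $\tau=1/e+c_0w$.
- Type II: $w=1/k$, $\delta=w$ and $\tau=1/e$.

In both types $k\ge2$, because $w<1/2$.

*Case $a\ge1/2$.* Only the binomial values $0$ and $1$ contribute, so

$$
B=u^{k}+(1-a)(k+1)\eta u^{k-1}=u^{k-1}(k\eta-\delta).
$$

Apply the AM–GM inequality to $k\eta-\delta$ and $k-1$ copies of $ku/(k-1)$. These sum to $k-\delta$, which gives

$$
B\le(1-1/k)^{k-1}(1-\delta/k)^k.
$$

For Type II this is at most $e^{-(k-1)/k}e^{-1/k}=1/e$. For Type I, the inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$ gives

$$
(k-1)\log\frac{k}{k-1}\ge1-\frac1{2k-1}\ge\frac{k}{k+1}=kw.
$$

Hence $B\le e^{-kw}\le\tau$.

*Case $a<1/2$.* We have $\operatorname{Var}X=ua(1+\delta)$. By Cauchy–Schwarz,

$$
uB=\tfrac12\big(\mathbb E|1-X|-\delta\big)\le\tfrac12\Big(\sqrt{ua(1+\delta)+\delta^2}-\delta\Big).
$$

So $B\le\tau$ follows from

$$
a(1+\delta)\le4u\tau^2+4\tau\delta. \tag{5}
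$$

Note that $u\ge1/2$, $w\le u/2$ and $a=ua+w\le u/2+w$. For Type I, the right side of (5) is at least

$$
\frac{4u}{e^2}+\frac{8c_0}{e}uw\ge0.54u+0.93w\ge\frac u2+w\ge a.
$$

For Type II, the left side is at most $u/2+1.5w$. The right side is at least $0.54u+1.47w\ge u/2+1.55w$. This proves (5). ∎

Since $\eta\beta\ge1$, the two lemmas give $S(p)\ge c_0J(p)$. Section 4.1 gives $S(p)\le J(p)$. Averaging over $W$ proves both inequalities of the theorem.

If $p$ is uniform on two labels, then $S(p)=J(p)=\gamma\eta$. For the other constant, let $k=\lfloor1/\eta\rfloor-1$. Give $k$ labels mass $1/\beta$ each, and give the remaining mass, which is at least $1/\beta$, to one further label. By Lemma 1,

$$
\frac{S(p)}{J(p)}=\frac{1-(1-\eta)^k}{k\eta}\longrightarrow1-\frac1e\qquad(\eta\to0).\qquad∎
$$

### A.2 Proof of Theorem 2

Sort $p$ in decreasing order and put $p_{C+1}=0$. Then $p$ is the mixture of the uniform distributions on $\{1,\dots,k\}$ with weights $\lambda_k=k(p_k-p_{k+1})$. Its top-$\ell$ error equals $\sum_k\lambda_k(1-\ell/k)_+$. By Lemma 1 and concavity, $S(p)\ge\sum_k\lambda_ks_k$. Averaging over $W$ proves the lower bound. Every point of the envelope is attained by letting $W$ be a suitable random $k$ and letting $y$ be uniform on $\{1,\dots,k\}$.

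The upper bound follows from Section 4.1, using either $\bot$ or the most likely label as a singleton. For tightness, fix $R<1$, put mass $1-R$ on one label, and spread the rest evenly. As $C\to\infty$, $p(Z)$ converges in distribution to $(1-R)\xi_1+\eta R$. When $\xi_1=1$ this limit is at least $\eta\ge1/\beta$. Hence $B\to(1-\eta\beta R)_+$ and $S(p)\to\min\{\gamma,\gamma\eta\beta R\}$.

For (2), it remains to show $s_k\ge2\gamma\eta(1-1/k)$ when $\eta\le0.3$.

If $k\le\beta$, then $s_k=\gamma(1-u^{k-1})$. Equality holds for $k=1,2$, which also shows that the coefficient is optimal. For $k=3$, use $1-u^2=\eta(2-\eta)\ge4\eta/3$. For $k\ge4$, use $1-u^3=\eta(1+u+u^2)\ge2\eta$.

If $k>\beta$, then $\Sigma=\eta\beta(1-1/k)\ge1-1/k$. Lemmas 1 and 2 give $s_k\ge c_0\gamma(1-1/k)$, and $c_0>0.6\ge2\eta$. ∎

### A.3 Proof of Theorem 3

We first prove three lemmas. It is convenient to use a simpler cost that permits empty lists:

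$$
\phi_p(L)=p(L^c)+\eta\big(|L|-p(L)\big),\qquad \phi(p)=\min_{L\subseteq\mathcal Y}\phi_p(L)=\sum_c\min\{p_c,\eta(1-p_c)\}.
$$

Thus $\phi_p(L)$ is the probability of missing $y$ plus $\eta$ times the expected number of wrong labels in $L$. The function $\phi$ is concave.

**Lemma 3.** *$\frac25\gamma\,\phi(p)\le S(p)\le\phi(p)$.*

*Proof.* The intersection test is correct whenever $y\in L$ and no wrong label of $L$ lies in $Y$. This gives the upper bound.

For the lower bound, sort $p$. For $j\ge2$ we have $p_j\le1/2$, so $\eta p_j\le\frac12\min\{p_j,\eta\}$. Hence

$$
\phi(p)\le\eta\sum_{j\ge2}p_j+\sum_{j\ge2}\min\{p_j,\eta\}\le\tfrac32\,\Sigma(\beta p).
$$

Also $\phi(p)\le1$. Lemmas 1 and 2 now give $S(p)\ge\frac23c_0\gamma\phi(p)\ge\frac25\gamma\phi(p)$. ∎

Let $\mu$ be a distribution on the patterns of at most $n$ points. Let $N_i(g)$ be the set of neighbors of $g$ in direction $i$, and let $p^{(i)}$ be the law of $y_i$ given all the other true labels. Then

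$$
\Phi(\mu):=\sum_i\mathbb E\,\phi(p^{(i)})=\sum_{g,i}\min\big\{\mu(g),\ \eta\,\mu(N_i(g))\big\}. \tag{6}
$$

**Lemma 4.** *$\Phi(\mu)\le\Phi^*:=3D(2+\log 2C)$.*

*Proof.* For sets of patterns $\mathcal A$ and $\mathcal B$, let $M(\mathcal A,\mathcal B)$ count the pairs $(g,i)$ with $g\in\mathcal B$ and $N_i(g)\cap\mathcal A\ne\varnothing$. For each such pair, join the tip $g$ to one center in $N_i(g)\cap\mathcal A$.

Repeatedly delete a center of degree at most $D/\eta$ or a tip of degree at most $D$. This deletes everything, since a nonempty remainder would be a constellation with $\min\{\eta m,r\}>D$. Therefore

$$
M(\mathcal A,\mathcal B)\le D\big(|\mathcal B|+|\mathcal A|/\eta\big). \tag{7}
$$

For $\lambda>0$, let $\mathcal B_\lambda=\{g:\mu(g)\ge\eta\lambda\}$. Call $h$ eligible if $\mu(h)\ge\lambda/(2C)$. Form $\mathcal A_\lambda$ by including each eligible $h$ independently with probability $\min\{1,\mu(h)/\lambda\}$. Then

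$$
\int_0^\infty|\mathcal B_\lambda|\,d\lambda=\frac1\eta,\qquad \int_0^\infty\mathbb E|\mathcal A_\lambda|\,d\lambda=1+\log 2C.
$$

Suppose that $\lambda\le\min\{\mu(g)/\eta,\ \mu(N_i(g))\}$. Then $g\in\mathcal B_\lambda$. Since $|N_i(g)|<C$, the eligible members of $N_i(g)$ have total mass at least $\lambda/2$. The pair $(g,i)$ is thus counted with probability at least $1-e^{-1/2}>1/3$. By (6),

$$
\int_0^\infty\mathbb E M(\mathcal A_\lambda,\mathcal B_\lambda)\,d\lambda\ge\frac{\Phi(\mu)}{3\eta}.
$$

Taking expectations in (7) and integrating over $\lambda$ proves the lemma. ∎

Let $Q_p$ be the law of $Y$ when $y\sim p$, and let $\operatorname{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $\operatorname{Hel}$ is a metric, that $\operatorname{Hel}^2\le\operatorname{KL}$, and that every event $\mathcal E$ satisfies

$$
|P(\mathcal E)-Q(\mathcal E)|\le\operatorname{Hel}(P,Q),\qquad P(\mathcal E)\le2Q(\mathcal E)+2\operatorname{Hel}^2(P,Q).
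$$

**Lemma 5.** *If $L'$ minimizes $\phi_{p'}$, then for every $p$,*

$$
\phi_p(L')\le14\big(\phi(p)+\phi(p')\big)+6\Delta^{-2}\operatorname{Hel}^2(Q_p,Q_{p'}).
$$

*Proof.* Let $L$ minimize $\phi_p$. Put $G=L\setminus L'$, $f=\phi(p)+\phi(p')$ and $\rho=\operatorname{Hel}(Q_p,Q_{p'})$. We claim that

$$
p(G)\le8f+4\rho^2/\Delta^2. \tag{8}
$$

We may assume $G\ne\varnothing$. Let $\mathcal E$ be the event $Y\cap G\ne\varnothing$.

If $|L|\ge2$, then $\eta|G|\le2\eta(|L|-1)\le2\phi(p)$. Hence $Q_{p'}(\mathcal E)\le p'(G)+\eta|G|\le2f$. Since $Q_p(\mathcal E)\ge(1-\gamma)p(G)\ge p(G)/2$, we obtain $p(G)\le8f+4\rho^2$.

Otherwise $L=G=\{c\}$, and

$$
\rho\ge Q_p(\mathcal E)-Q_{p'}(\mathcal E)=\Delta(p_c-p'_c)\ge\Delta(1-f).
$$

So $1\le f+\rho/\Delta\le f+\frac12+\rho^2/(2\Delta^2)$, which gives $p(G)\le1\le2f+\rho^2/\Delta^2$. This proves (8).

Finally,

$$
\phi_p(L')=\phi(p')+(1+\eta)\big(p'(L')-p(L')\big)\le\phi(p')+\tfrac32\big(\phi(p)+p(G)\big).
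$$

Substituting (8) completes the proof. ∎

**Lower bound.** Take an $(m,r)$-constellation with centers $\mathcal A$ and tips $\mathcal B$. Let $\mu$ be the average of the uniform distributions on $\mathcal A$ and on $\mathcal B$.

Each edge gives a different pair $(g,i)$ in (6), which contributes at least $\frac12\min\{1/|\mathcal B|,\ \eta/|\mathcal A|\}$. There are at least $\max\{m|\mathcal A|,r|\mathcal B|\}$ edges, so $\Phi(\mu)\ge\frac12\min\{r,\eta m\}$.

Revealing all the other true labels can only help to separate sample $i$. By Lemma 3, every separator therefore makes at least $\frac25\gamma\Phi(\mu)$ expected mistakes under $\mu$. Maximizing over constellations gives $\gamma D/5$.

**Upper bound.** If $\mathcal H$ contains a single function, no mistakes are needed. Otherwise there is a $(1,1)$-constellation on one point, so $D\ge\eta$.

Fix $n'\le n$ points. There are finitely many patterns and deterministic separators. By the minimax theorem, it suffices to bound the Bayes number of mistakes under an arbitrary prior $\mu$.

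Process the samples in a uniformly random order $\sigma$, and index them by time $t$. Let $U_t=y_t$ if sample $t$ is normal and $U_t=0$ otherwise. Define

$$
\mathcal F_t=(\sigma,Y_1,\dots,Y_{t-1}),\qquad \mathcal G_t=(\mathcal F_t,U_1,\dots,U_{t-1}).
$$

Let $\bar p_t$ and $p_t$ be the laws of $y_t$ given $\mathcal F_t$ and $\mathcal G_t$, respectively. A separator can use $\bar p_t$, while $p_t$ belongs to an oracle that knows the labels of the earlier normal samples. We show that the oracle does well, and then that its extra knowledge is worth little.

*Step 1: the oracle has small cost.* The set of normal positions before time $t$ is independent of $\sigma$ and of the true labels. Its size is $\operatorname{Bin}(t-1,1-\gamma)$. Let $V$ be the unordered set consisting of these samples and the current one. Given $V$, the current sample is uniform in $V$.

By concavity, discarding the earlier candidate sets can only increase $\mathbb E\phi(p_t)$. Lemma 4, applied to the marginal of $\mu$ on $V$, gives

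$$
f_t:=\mathbb E\phi(p_t)\le\Phi^*\,\mathbb E\frac1{|V|}\le\frac{\Phi^*}{(1-\gamma)t}\le\frac{2\Phi^*}{t}.
$$

Hence $F:=\sum_tf_t\le2\Phi^*(1+\log n)$.

*Step 2: the oracle receives little information.* Let $L_t$ minimize $\phi_{p_t}$. Guess $U_t$ to be the element of $L_t\cap Y_t$ if there is exactly one, and $0$ otherwise. The guess is correct whenever $y_t\in L_t$ and no wrong label of $L_t$ lies in $Y_t$. Its error probability $z$ is thus at most $f_t$.

Put $\Lambda=\log(nC/\eta)>1$. Fano's inequality, together with $z\log(eb/z)\le b$ for $b=\eta/n$, gives

$$
H(U_t\mid\mathcal G_t,Y_t)\le z\log\frac{eC}{z}\le f_t\Lambda+\frac\eta n .
$$

Let $H_t=H(U_{<t}\mid\mathcal F_t)$ and $I_t=I(U_{<t};Y_t\mid\mathcal F_t)$. The chain rule gives

$$
H_{t+1}=H_t-I_t+H(U_t\mid\mathcal G_t,Y_t).
$$

Since $H_1=0$ and entropy is nonnegative, summing over $t$ yields $\sum_tI_t\le F\Lambda+\eta$.

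*Step 3: removing the oracle.* Given $y_t$, the set $Y_t$ is independent of $\mathcal G_t$. Therefore $I_t=\mathbb E\operatorname{KL}(Q_{p_t}\|Q_{\bar p_t})$.

Let $p_t'$ be a conditionally independent copy of $p_t$ given $\mathcal F_t$, and let $L_t'$ minimize $\phi_{p_t'}$. The triangle inequality gives $\mathbb E\operatorname{Hel}^2(Q_{p_t},Q_{p_t'})\le4I_t$. Moreover, $\mathbb E[p_t\mid\mathcal F_t,p_t']=\bar p_t$, and $\phi_p(L)$ is affine in $p$. Lemmas 3 and 5 now give

$$
\mathbb ES(\bar p_t)\le\mathbb E\phi_{\bar p_t}(L_t')=\mathbb E\phi_{p_t}(L_t')\le28f_t+24\Delta^{-2}I_t.
$$

The Bayes number of mistakes is at most $\sum_t\mathbb ES(\bar p_t)$, and hence at most

$$
28F+24\Delta^{-2}(F\Lambda+\eta).
$$

Since $F=O(D\Lambda^2)$ and $\eta\le D$, this is $O(\Delta^{-2}D\Lambda^3)$. ∎

### A.4 Proof of Corollary 1

For every $p$, Theorem 1 gives $J(p)\le c_0^{-1}S(p)\le c_0^{-1}\sum_cp_c\operatorname{err}_v(c)$. By the minimax theorem, a single randomized decision $L$ has expected cost at most $c_0^{-1}\operatorname{err}_v(c)$ for all $c$ simultaneously.

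Put $\lambda=\Pr[L\ne\bot]$ and $\pi_c=\Pr[L\ne\bot,\ c\in L]$. These satisfy the side constraints of step 3, and the expected cost is the left side of (4). Conversely, step 4 realizes any feasible $(\lambda,\pi)$. Each arc has length at most one, so the marginals are correct. The arcs cover the circle, so the shortlist is nonempty.

By the density formula in Lemma 1, the quantity averaged in step 2 has mean $\operatorname{err}_v(c)$. It lies in $[0,1/\eta]$, so its variance is at most $1/\eta$. Bernstein's inequality and a union bound show that, for the stated $N$, all estimates are within $\zeta$ with probability at least $1-\zeta$.

On that event (4) is feasible, and the expected cost is at most $c_0^{-1}(\operatorname{err}_v(c)+2\zeta)$. Otherwise, clipping bounds the expected cost by $2/c_0$. Adding the two contributions proves the claim. ∎

### A.5 Limitation

The results assume independent label flips with known $\eta$ and $\gamma$, and do not cover instance-dependent annotators. The value of $\beta$ is matched to separation error and need not be the best choice for training a downstream network. In Theorem 3, we have not determined the optimal logarithmic factors or the dependence on $\gamma$ and $\Delta$, and the separator in its upper bound need not be efficient. The numbers in Section 5 are calculated from the theorems; no experiments were run.
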